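# Generic exactness of the ESDP and sparse-SOS relaxations of sensor network localization

Claude

*Autonomous unpublished manuscript*

**Abstract** For noiseless sensor network localization in the plane, Gouveia and Pong proved that Nie's sparse sum of squares (sparse-SOS) relaxation is at least as strong as the edge-based semidefinite programming (ESDP) relaxation. We measure the difference by asking which sensors are recovered at every generic placement. For ESDP, they are exactly the sensors reached by trilateration. For the edge-based SOS hierarchy that starts with Nie's relaxation, at sufficiently high order, they are exactly the sensors reached by bilateration and uniquely determined within the subnetwork so reached. Recovering $m$ sensors in this sense takes $3m$ distances with ESDP, whereas $\lceil 7m/3\rceil$ suitably chosen distances suffice with Nie's relaxation. We also prove the strict inclusions and the incomparability that Gouveia and Pong observed numerically, and we give a nongeneric counterexample to the converse of their trace test.

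**Keywords** Sensor network localization · Sum of squares relaxation · Edge-based relaxation · Bilateration · Individual trace

## 1 Introduction

A sensor network consists of $m$ *sensors* with unknown positions in $\mathbb R^2$, some *anchors* with known positions, and a set $\mathcal A$ of *edges*. Writing $p_i$ for the true position of vertex $i$, the task is to recover the sensor positions from the distances
$$d_{ij}=\|p_i-p_j\|,\qquad ij\in\mathcal A .$$
All distances in this paper are exact.

Convex relaxations of this problem include the semidefinite programming (SDP) relaxation [1], its edge-based version ESDP [16], and Nie's SOS and sparse-SOS relaxations [10]. The SDP relaxation is exact when the realization is unique in every dimension [12]. Both SDP and ESDP are exact on generic trilateration networks; see [17] and [4, Sect. 3.2]. The main theorem of Gouveia and Pong [4, Theorem 2] states that every configuration returned by sparse-SOS is also returned by ESDP. It does not identify a network on which sparse-SOS does better. Strictness and incomparability with SDP were supported in [4] by computation only, and the converse of the trace test was left open.

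We characterize the sensors that ESDP recovers at every generic placement (Theorem 1), and we do the same for the hierarchy of sparse-SOS relaxations (Theorem 2). For each fixed order, including Nie's, we give a class of networks beyond trilateration on which the relaxation is generically exact (Theorem 3), and we bound the number of distances it needs (Theorem 4). Corollary 2 and Theorem 5 answer the questions from [4] just listed.

Bilateration networks can be localized by enumerating candidate positions, as in the Sweeps algorithms [2, 3], and uniquely determined sensors have been characterized combinatorially [6]. These results do not concern convex relaxations. The convergence theorem for sparse SOS hierarchies in [7] does not apply here either. It needs the running intersection property, which edge blocks lack once the sensors span a cycle.

Sections 2 and 3 fix the terminology and the relaxations. The two characterizations are proved in Sect. 4. Section 5 treats fixed orders, and Sect. 6 treats the trace test.

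## 2 Notation

In a network $G$, every edge contains a sensor and every sensor lies on an edge. Edges between two anchors are discarded whenever they arise. The subnetwork induced by a vertex set $B$ is $G[B]$. We sometimes identify $\mathbb R^2$ with $\mathbb C$.

A placement $p$ is *generic* if all its coordinates, including those of the anchors, are algebraically independent over $\mathbb Q$. A *realization* is a family of points $x_i\in\mathbb R^2$ with $x_a=p_a$ for anchors and $\|x_i-x_j\|=d_{ij}$ for edges. A sensor $i$ is *determined* in $G$ if $x_i=p_i$ for every generic $p$ and every realization $x$. This is the unique localizability of [5, 6].

Let $\mathrm{cl}_r(G)$ be the smallest vertex set that contains the anchors and contains every sensor having at least $r$ neighbors in the set. If $\mathrm{cl}_2(G)$ contains every vertex, $G$ is a *bilateration network*. If $\mathrm{cl}_3(G)$ does, $G$ is a *trilateration network*.

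A relaxation *generically localizes* sensor $i$ if, at every generic $p$, each of its solutions assigns the position $p_i$ to $i$. It is *generically exact* if it generically localizes all sensors. For the relaxations below, the placements at which some solution misplaces $i$ form a semialgebraic set defined over $\mathbb Q$. This set has measure zero if $i$ is generically localized, and has nonempty interior otherwise.

## 3 The convex relaxations

With exact distances, all the relaxations have optimal value zero, so we describe their solution sets directly.

### 3.1 The SDP and ESDP relaxations

An SDP solution consists of sensor positions $X=(x_1\ \cdots\ x_m)$ and a symmetric matrix $U\succeq X^TX$. It satisfies $u_{ii}-2u_{ij}+u_{jj}=d_{ij}^2$ on edges between sensors, and $u_{ii}-2x_i^Tp_a+\|p_a\|^2=d_{ia}^2$ on edges to anchors. ESDP requires positive semidefiniteness only of the principal submatrices of $U-X^TX$ indexed by the sensors of an edge. The resulting sets of matrices $X$ are $\mathcal P_{\rm sdp}\subseteq\mathcal P_{\rm esdp}$.

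Put $\sigma_i^2=u_{ii}-\|x_i\|^2$ for sensors, and $\sigma_a=0$, $x_a=p_a$ for anchors. Eliminating $u_{ij}$ shows that $X\in\mathcal P_{\rm esdp}$ if and only if there are $\sigma_i\ge0$ with
$$\|x_i-x_j\|^2+(\sigma_i-\sigma_j)^2\le d_{ij}^2\le\|x_i-x_j\|^2+(\sigma_i+\sigma_j)^2\qquad\forall\, ij\in\mathcal A. \tag{1}$$

If the sensors induce disjoint paths, then $\mathcal P_{\rm sdp}=\mathcal P_{\rm esdp}$. Indeed, along each path one can successively choose vectors of lengths $\sigma_i$ with the prescribed inner products $u_{ij}-x_i^Tx_j$, and use their Gram matrix as $U-X^TX$.

### 3.2 The sparse-SOS relaxations

For an edge $e=ij$, let $R_e$ be the ring of real polynomials in the coordinates of the sensors of $e$. Put $q_e=\|x_i-x_j\|^2-d_{ij}^2\in R_e$, with $x_a=p_a$ for anchors. Let $k\ge2$. A solution of *order $k$* is a linear functional $L$, defined on the span of all elements of degree at most $2k$ of the rings $R_e$, such that
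$$L(1)=1,\qquad L(f^2)\ge0,\qquad L(q_eg)=0 \tag{2}$$
for every edge $e$ and all $f,g\in R_e$ with $\deg f\le k$ and $\deg g\le 2k-2$. This is the sparse moment construction of [7, 15] with one block for each edge.

We write $\mathcal S^k$ for the set of solutions. The position assigned to sensor $i$ is $L(x_i)$, and $\mathcal P^k$ is the set of configurations obtained in this way. The *individual trace* is
$$\mathrm{Tr}_i(L)=L(\|x_i\|^2)-\|L(x_i)\|^2\ge0.$$

Call $f\in R_e$ *null* if $\deg f\le k$ and $L(f^2)=0$. The Cauchy–Schwarz inequality gives
$$L(fg)=0\qquad\text{if $f,g\in R_e$, $f$ is null and }\deg g\le k. \tag{3}$$
For $k=2$, the last condition of (2) is therefore equivalent to $L(q_e^2)=0$. Thus order 2 is Nie's sparse-SOS relaxation. The blocks of anchor edges are redundant when, as assumed in [4], every sensor has a sensor neighbor.

Let $\mathcal P_{\rm mom}$ be the set of configurations returned by Nie's dense SOS relaxation. Clearly $\mathcal P^{k+1}\subseteq\mathcal P^k$, and by [4, Sects. 3.3 and 4],
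$$\mathcal P_{\rm mom}\subseteq\mathcal P^2\subseteq\mathcal P_{\rm esdp},\qquad \mathcal P_{\rm mom}\subseteq\mathcal P_{\rm sdp}.$$

We construct solutions as follows. Give each vertex $i$ a compactly supported probability measure $\mu_i$, taking the point mass at $p_i$ for an anchor. A *link* for the edge $ij$ is a compactly supported probability measure on $\{(x_i,x_j):\|x_i-x_j\|=d_{ij}\}$ whose marginals have the same moments up to degree $2k$ as $\mu_i$ and $\mu_j$. If every edge has a link, integration against the links defines an element of $\mathcal S^k$.

## 4 Sensors localized by the ESDP and sparse-SOS relaxations

We start with ESDP. The sufficiency in the next theorem is the known trilateration argument [4, 17].

**Theorem 1** *ESDP generically localizes a sensor if and only if it belongs to $\mathrm{cl}_3(G)$. Moreover, at some generic placement, a single ESDP solution misplaces every sensor outside $\mathrm{cl}_3(G)$.*

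*Proof* Suppose that three neighbors $j$ of $i$ have $x_j=p_j$ and $\sigma_j=0$. Then (1) gives $\|x_i-p_j\|^2+\sigma_i^2=\|p_i-p_j\|^2$ for three noncollinear points $p_j$. Hence $x_i=p_i$ and $\sigma_i=0$, and sufficiency follows by induction.

Now let $B=\mathrm{cl}_3(G)$. Each sensor $w\notin B$ has at most two neighbors in $B$. Solutions restrict to subnetworks, so we may add anchors and edges until each such $w$ has exactly two neighbors in $B$.

Fix a generic placement of $B$ and scale it by a small rational $\lambda>0$. Let $\ell_w$ be the line through the two neighbors of $w$ in $B$, and let $n_w$ be a unit normal of $\ell_w$, independent of $\lambda$. Choose $p_w$ within $\lambda$ of $n_w$, keeping $p$ generic. On $B$ put $x=p$ and $\sigma=0$. For $w\notin B$, let $x_w$ be the orthogonal projection of $p_w$ on $\ell_w$, and put $\sigma_w=\|p_w-x_w\|$. As $\lambda\to0$, we have $x_w\to0$ and $\sigma_w\to1$.

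By Pythagoras' theorem, (1) holds on all edges meeting $B$. Consider an edge $ww'$ outside $B$. If $\ell_w=\ell_{w'}$, then $d_{ww'}^2$ equals one of the two bounds in (1). Otherwise the lines are not parallel, by genericity. Then $d_{ww'}^2\to\|n_w-n_{w'}\|^2\in(0,4)$, while the two bounds tend to $0$ and $4$. Thus (1) holds for small $\lambda$, and $x_w\ne p_w$ for all $w\notin B$. □

Our main result is the counterpart for the sparse-SOS hierarchy.

**Theorem 2** *For every $m$ there is an integer $k_0(m)$ with the following property. Let $G$ have $m$ sensors, let $B=\mathrm{cl}_2(G)$, and let $i$ be a sensor.*

(a) *If $i\in B$ and $i$ is determined in $G[B]$, then $L(x_i)=p_i$ and $\mathrm{Tr}_i(L)=0$ for every generic $p$, every $k\ge k_0(m)$ and every $L\in\mathcal S^k$.*

(b) *Otherwise, no order $k\ge2$ generically localizes $i$.*

The proof takes up the rest of this section.

### 4.1 Consistent sets of candidate positions

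Let $G$ be a bilateration network. Order its vertices with the anchors first, so that each sensor has at least two earlier neighbors. Let $v$ be the last sensor and $N$ its set of neighbors. Form $G'$ by deleting $v$ and, if $|N|\ge3$, joining all pairs in $N$. This is again a bilateration network.

A family of nonempty sets $F_i\subseteq\mathbb R^2$ is *consistent* if $F_a=\{p_a\}$ for anchors and, whenever $i$ and $j$ are adjacent, each point of $F_i$ is at distance $d_{ij}$ from some point of $F_j$. This is arc consistency in the sense of [9]. A realization is a consistent family of singletons.

Replacing a vertex by a clique on its neighbors is a familiar device in rigidity theory [5, 14], and a related induction is used in [13] to count realizations. We need the device for candidate positions that may not belong to a common realization.

**Lemma 1** *Let $p$ be generic and let $(F_i)$ be consistent for the bilateration network $G$. Then the sets $F_i$ are pairwise disjoint, and $(F_i)_{i\ne v}$ is consistent for $G'$.*

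*Proof* For a sensor $i$, let $K_i$ be the field of real numbers algebraic over the coordinates of the $p_j$ with $j$ earlier than $i$. The coordinates of $p_i$ are algebraically independent over $K_i$.

Let $a,b$ be two earlier neighbors of $i$. Each point of $F_i$ lies on two circles with centers in $F_a$ and $F_b$ and different radii $d_{ia},d_{ib}$. It is therefore algebraic over these data. By induction, $F_j\subseteq K_i^2$ whenever $j$ precedes $i$. No point of $F_i$ lies in $K_i^2$, because $d_{ia}^2\notin K_i$. This proves disjointness.

The second claim is immediate if $|N|=2$, so let $|N|\ge3$ and $K=K_v$. Take $x_v\in F_v$ and points $x_j\in F_j$, $j\in N$, with $\|x_v-x_j\|=d_{vj}$. By consistency, any one of the points $x_j\in F_j$ may be prescribed. It therefore suffices to show that $(x_j)_{j\in N}$ is congruent to $(p_j)_{j\in N}$.

Choose distinct $a,b,c\in N$. Translate the two configurations by vectors in $K^2$ so that $x_a=p_a=0$. Then
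$$\|x_v\|^2=\|p_v\|^2,\qquad x_j^Tx_v-p_j^Tp_v\in K\quad(j\in N).$$
Since $p_b,p_c$ are linearly independent, a linear dependence between $x_b,x_c$ would give a nontrivial affine equation for $p_v$ over $K$. So $x_b,x_c$ are independent, and $x_v=Ap_v+t$ with $A$ and $t$ defined over $K$.

The equation $\|Ap_v+t\|^2=\|p_v\|^2$ must hold identically in $p_v$. Hence $A$ is orthogonal and $t=0$. Finally, $(A^Tx_j-p_j)^Tp_v\in K$ forces $x_j=Ap_j$ for all $j\in N$. □

**Lemma 2** *Let $G$ be a bilateration network.*

(a) *A sensor $i\ne v$ is determined in $G$ if and only if it is determined in $G'$.*

(b) *The sensor $v$ is determined in $G$ if and only if $|N|\ge3$ and all sensors in $N$ are determined in $G'$.*

(c) *If $i$ is determined in $G$, then $F_i=\{p_i\}$ for every generic $p$ and every consistent family.*

*Proof* By Lemma 1, a realization of $G$ at a generic placement restricts to one of $G'$. This gives the "if" part of (a). With trilateration, it also gives the "if" part of (b).

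Conversely, take a generic placement $p$ of $G'$ and a realization $x$. We extend both to $G$.

If $N=\{a,b\}$, then $x_a\ne x_b$ by Lemma 1. The conditions
$$|d_{va}-d_{vb}|<\|x_a-x_b\|<d_{va}+d_{vb}$$
define an open set of points $p_v$, which contains the distant points of the perpendicular bisector of $p_ap_b$. Choose $p_v$ generically in this set. The circles of radii $d_{va},d_{vb}$ about $x_a,x_b$ then meet, and provide $x_v$.

If $|N|\ge3$, there is an isometry $g$ with $x_j=g(p_j)$ on $N$. Choose $p_v$ generically and put $x_v=g(p_v)$. If $x$ misplaces a sensor of $N$, then $g$ is not the identity, and we can arrange that $x_v\ne p_v$.

These extensions prove the "only if" parts, except for (b) with $|N|=2$. In that case $v$ can be reflected in the line through its neighbors.

Part (c) follows by induction on $m$. For $i\ne v$, use (a) and Lemma 1. For $i=v$, part (b) and Lemma 1 give $F_j=\{p_j\}$ on $N$, and three noncollinear neighbors force $F_v=\{p_v\}$. □

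### 4.2 From moments to candidate positions

We use the real Nullstellensatz with degree bounds [8, Theorem 1.4.3]. It states that if a real polynomial $f$ vanishes on the common real zeros of $g_1,\dots,g_r$, then
$$f^{2s}+\sum_l f_l^2=\sum_j h_jg_j$$
for some integer $s\ge0$ and polynomials $f_l,h_j$. The degree of every term is bounded by a function of $r$, the number of variables, and the degrees of $f$ and the $g_j$.

For a finite set $F\subset\mathbb R^2$, put $g_F(x)=\prod_{z\in F}\|x-z\|^2$.

**Lemma 3** *There is $k_0(m)$ such that the following holds for $k\ge k_0(m)$. If $G$ is a bilateration network with at most $m$ sensors, $p$ is generic and $L\in\mathcal S^k$, then there is a consistent family of finite sets $F_i$ with $g_{F_i}(x_i)$ null for every sensor $i$.*

*Proof* Put $M=2^{2^m}$. For $k$ large in terms of $M$, we have the following rule:

> If $f,g_1,g_2\in R_e$ have degree at most $2M$, the polynomials $g_1,g_2$ are null, and $f$ vanishes on their common real zeros, then $f$ is null.

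To see this, apply $L$ to the Nullstellensatz identity. By (2) and (3), $f^s$ is null, and $s\ge1$ because $L(1)=1$. If $s\ge2$, then $L(f^{2s-2})=L(f^sf^{s-2})=0$, so $f^{s-1}$ is null as well. Repeating this step proves the rule.

Call $F$ *admissible* for a sensor $i$ if $|F|\le M$ and $g_F(x_i)$ is null. Such a set is nonempty. For an anchor $a$, only $\{p_a\}$ is admissible. Suppose that $F$ is admissible for a neighbor $j$ of the sensor $i$. Then
$$h_{j,F}(x_i)=\prod_{z\in F}\bigl(\|x_i-z\|^2-d_{ij}^2\bigr)$$
is null. For an anchor $j$ it equals $q_{ij}$, and for a sensor $j$ we apply the rule to $q_{ij}$ and $g_F(x_j)$.

Let $F_a,F_b$ be admissible for two earlier neighbors of $i$. Since $d_{ia}\ne d_{ib}$, the polynomials $h_{a,F_a}$ and $h_{b,F_b}$ have at most $2|F_a||F_b|$ common zeros in $\mathbb R^2$. By induction and the rule, the $t$th sensor has an admissible set with at most $2^{2^t-1}$ points.

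Now choose for each vertex $i$ an admissible set $F_i$ of least cardinality. For a sensor $i$ with neighbor $j$, the rule shows that $F_i\cap\{h_{j,F_j}=0\}$ is admissible. It therefore equals $F_i$, so each point of $F_i$ has a partner in $F_j$. The corresponding condition at anchors follows because the sets are nonempty. □

### 4.3 Measures on nearly concentric circles

Fix $k$. A probability measure $\mu$ is *$\varepsilon$-round* if it is carried by a circle with center within $\varepsilon$ of $0$ and radius within $\varepsilon$ of $1$, and the angle $\theta$ on that circle satisfies $|\int e^{\mathrm i l\theta}d\mu|\le\varepsilon$ for $1\le l\le2k$.

**Lemma 4** *Suppose that $\sin l\psi\ne0$ for $1\le l\le 2k$. For all small $\varepsilon>0$, an edge has a link whenever its length is within $\varepsilon$ of $|1-e^{\mathrm i\psi}|$ and the measures at both ends are finite mixtures of $\varepsilon$-round measures.*

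*Proof* Links between pairs of components can be mixed with product weights, so we may assume that both measures are $\varepsilon$-round.

Let $d$ be the length of the edge. Since $\sin\psi\neq0$, the circle of radius $d$ about the point with angle $\theta$ on the first circle meets the second circle transversally in two points. Their angles $T_\pm(\theta)$ are continuous in $\theta$, and tend uniformly to $\theta\pm\psi$ as $\varepsilon\to0$.

On the two branches $\theta\mapsto(\theta,T_\pm(\theta))$, put the densities
$$f_\pm(\theta)=\frac12+2\,\mathrm{Re}\sum_{l=1}^{2k}\alpha_l^\pm e^{-\mathrm il\theta}$$
with respect to $d\theta/2\pi$. The total mass is one. The Fourier coefficients of orders $1,\dots,2k$ of the two marginals form a real affine function of $\alpha\in\mathbb C^{4k}$. As $\varepsilon\to0$, this function tends to the linear map
$$(\alpha_l^+,\alpha_l^-)\longmapsto\bigl(\alpha_l^++\alpha_l^-,\ e^{\mathrm il\psi}\alpha_l^++e^{-\mathrm il\psi}\alpha_l^-\bigr),\qquad 1\le l\le 2k,$$
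which is invertible by hypothesis.

The prescribed Fourier coefficients are thus attained by some $\alpha$ that tends to zero with $\varepsilon$. For small $\varepsilon$, both densities are positive. On a given circle, these coefficients determine all moments up to degree $2k$. □

*Proof of Theorem 2* (a) Restrict $L$ to $G[B]$ and apply Lemma 3. By Lemma 2(c), $F_i=\{p_i\}$. Hence
$$0=L(\|x_i-p_i\|^2)=\mathrm{Tr}_i(L)+\|L(x_i)-p_i\|^2,$$
and both terms on the right vanish.

(b) Fix $k$. Choose a generic placement of $G[B]$ and a realization $x$, with $x_i\ne p_i$ if $i\in B$. Scale both by a small rational $\lambda>0$. For the sensors outside $B$, choose angles $\varphi_w$ such that
$$\sin l(\varphi_w-\varphi_{w'})\ne0\qquad(w\ne w',\ 1\le l\le2k). \tag{4}$$
Take $p_w$ within $\lambda$ of $e^{\mathrm i\varphi_w}$, keeping $p$ generic.

For $b\in B$, let $\mu_b$ be the point mass at $x_b$. A sensor $w\notin B$ has at most one neighbor $b\in B$. Let $\mu_w$ be uniform on the circle of radius $d_{wb}$ about $x_b$, or on the unit circle if there is no such neighbor.

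Product measures are links for the edges meeting $B$. For small $\lambda$, Lemma 4 provides links for the other edges. The resulting $L\in\mathcal S^k$ assigns the position $x_b$ to each $b\in B$, and a position of norm $O(\lambda)$ to each $w\notin B$. In either case it misplaces $i$. □

**Corollary 1** *ESDP is generically exact precisely on trilateration networks. Some order of the sparse-SOS hierarchy is generically exact precisely on bilateration networks in which every sensor is determined.*

By Lemma 2(a) and (b), the condition in Theorem 2 can be tested in polynomial time.

## 5 Relaxations of fixed order

### 5.1 Networks built from ears

An *ear of length $t$* attached to a vertex set $A$ is a path of sensors $v_1,\dots,v_t\notin A$, together with edges
$$v_1a_0,\qquad v_ja_j\ \ (1\le j\le t),\qquad v_ta_{t+1}.$$
Here $a_0,\dots,a_{t+1}\in A$, with $a_0\ne a_1$ and $a_t\ne a_{t+1}$, and at least three of the $a_j$ are distinct. An ear has $2t+1$ edges, and an ear of length one is a trilateration step. Put
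$$t_k=\max\{3,\ 2\lfloor\log_2k\rfloor-1\}.$$

**Theorem 3** *Let $k\ge2$. Suppose that all sensors of $G$ can be reached from the anchors by successively attaching ears of length at most $t_k$. Then order $k$ is generically exact on $G$.*

We need a lemma that holds at every placement. Given $L\in\mathcal S^k$, a probability measure *represents* sensor $i$ if it gives the values of $L$ on polynomials in $x_i$ of degree at most $2k$. A vertex $i$ is *fixed* if it is an anchor or is represented by the point mass at $p_i$.

**Lemma 5** *Let $L\in\mathcal S^k$ and let $i$ be a sensor.*

(a) *Suppose that $\mu$ represents $i$, and that $f(x_i)$ has degree at most $k$ and vanishes on the support of $\mu$. Then $L(fg)=0$ for every edge $e$ at $i$ and every $g\in R_e$ with $\deg fg\le2k$.*

(b) *If $i$ has a fixed neighbor $a$, then $i$ is represented by a measure on the circle of radius $d_{ia}$ about $p_a$.*

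*Proof* (a) Let $y$ denote the variables, if any, of the other end of $e$. We claim that $\phi(x_i)y^\gamma$ is null whenever $\phi$ vanishes on the support of $\mu$ and $\deg\phi+|\gamma|\le k$.

This is clear for $\gamma=0$ or $\phi=0$. Otherwise $\phi$ is nonconstant, so $\phi=\sum_s\ell_s\phi_s$ with $\ell_s(x_i)$ affine and $\deg\phi_s<\deg\phi$. If the variable $y_1$ divides $y^\gamma$, then
$$(\phi y^\gamma)^2=\sum_s(\phi\ell_s\,y^\gamma/y_1)(\phi_s\,y^\gamma y_1).$$
All factors have degree at most $k$, and the first factor of each term is null by induction on $|\gamma|$. The claim follows from (3).

Now $fg$ is a linear combination of products $(fg_1)g_2$, where $g_1,g_2$ are monomials and both factors have degree at most $k$. The claim and (3) give $L(fg)=0$.

(b) Put $c(x_i)=\|x_i-p_a\|^2-d_{ia}^2$. If $a$ is an anchor, then $c=q_{ia}$. Otherwise $c-q_{ia}$ is a combination of the coordinates of $x_a-p_a$ with affine coefficients, and (a) applies at $a$. In both cases $L(cg)=0$ for all $g(x_i)$ of degree at most $2k-2$.

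Thus $L$ induces a functional on trigonometric polynomials of degree at most $2k$ that is nonnegative on squares. By the Fejér–Riesz theorem it is nonnegative on all nonnegative ones, so it is given by a measure on the circle. □

*Proof of Theorem 3* Let $p$ be generic and $L\in\mathcal S^k$. We show that if the vertices $a_j$ of an ear of length $t\le t_k$ are fixed, then so are its sensors. By induction on $t$, it suffices to fix one sensor, since the others then form shorter ears attached to fixed vertices.

By Lemma 5(b), $v_j$ is represented by a measure $\mu_j$ on the circle $C_j$ of radius $d_{v_ja_j}$ about $p_{a_j}$. Put $v_0=a_0$ and $F_0=\{p_{a_0}\}$. Let $F_j$ consist of the points of $C_j$ at distance $d_{v_{j-1}v_j}$ from some point of $F_{j-1}$. Define $F_j'$ in the same way from the other end of the ear. Different edges have different lengths, so $|F_j|\le2^j$ and $|F_j'|\le2^{t+1-j}$.

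Regard the ear as a network with anchors $a_j$, and eliminate $v_t,\dots,v_2$ as in Lemma 2. Each has at least three neighbors when it is eliminated, and $v_1$ ends up adjacent to every $a_j$. So all sensors of the ear are determined. A point of $F_j\cap F_j'$ extends to a realization of the ear, and hence
$$F_j\cap F_j'=\{p_{v_j}\}. \tag{5}$$
Lemma 5(b), applied to $a_0$, shows that the equation of the circle of radius $d_{v_1a_0}$ about $p_{a_0}$ is null. Thus $\mu_1$ is carried by $F_1$. Likewise $\mu_t$ is carried by $F_t'$.

*Step 1: passing along an edge.* Suppose that $j\ge2$, that $\mu_{j-1}$ is carried by $F_{j-1}$, and that $n=|F_{j-1}|\le k$. Write $x=x_{v_j}$ and $y=x_{v_{j-1}}$. Subtracting the equations of $C_j$ and $C_{j-1}$ from $q_{v_{j-1}v_j}$ gives a polynomial $\tilde q(x,y)$ that is affine in each of $x$ and $y$. By Lemma 5(a), $L(\tilde qg)=0$ for $\deg g\le2k-2$.

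For $z\in F_{j-1}$, put $c_z(x)=\tilde q(x,z)$. The zeros of $P=\prod_zc_z$ on $C_j$ are exactly the points of $F_j$.

Choose polynomials $e_z(y)$ of degree at most $\lfloor n/2\rfloor$ that equal $1$ at $z$ and $0$ at the other points of $F_{j-1}$. Products of equations of chords and tangents of $C_{j-1}$ will do. Replacing one of them by $1$ minus the sum of the others, we may assume $\sum_ze_z=1$.

The polynomial $e_z^2-e_z$ and the two coordinates of $e_z\cdot(y-z)$ have degree at most $k$ and vanish on $F_{j-1}$. Since $k+2\le2k$, Lemma 5(a) gives
$$L(e_z^2c_z^2)=L(e_zc_z^2)=L(e_zc_z\tilde q)=0.$$
Thus each $e_zc_z$ is null.

*Step 2: the case $t\le2r-1$, where $r=\lfloor\log_2k\rfloor$.* If $j\le r$, then $n\le k/2$ in Step 1. Hence $P^2=\sum_ze_zP^2$ is a sum of products of a null polynomial $e_zc_z$ and a polynomial of degree at most $2n-1\le k$. So $L(P^2)=0$.

By induction, $\mu_j$ is carried by $F_j$ for $j\le r$. Symmetrically, it is carried by $F_j'$ when $t+1-j\le r$. Both conditions hold for $j=\lceil t/2\rceil$, so this sensor is fixed by (5).

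*Step 3: the case $t\in\{2,3\}$.* Apply Step 1 with $j=2$. The set $F_1$ consists of $p_{v_1}$ and its mirror image in the line $p_{a_0}p_{a_1}$, so the $e_z$ are affine. By genericity $z\ne p_{a_2}$, so $c_z=0$ is a line. This line is not tangent to $C_2$. Indeed, tangency would mean $\|z-p_{a_2}\|=|d_{v_1v_2}\pm d_{v_2a_2}|$, whereas these two distances are algebraically independent over the coordinates of all vertices other than $v_2$.

On polynomials $g(x)$ of degree at most three, define $L_z(g)=L(e_zg)$. This functional vanishes on multiples of $c_z$ by (3), and on multiples of the equation of $C_2$ by Lemma 5(a). If the line meets $C_2$, then $L_z$ is therefore a linear combination of the evaluations at the two intersection points.

If the line misses $C_2$, the equation of $C_2$ restricts on it to $\ell^2+\delta$, with $\ell$ affine and $\delta>0$. Then
$$0=L_z(\ell^2+\delta)=L((e_z\ell)^2)+\delta L(e_z^2).$$
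So $e_z$ is null, $L_z(1)=L_z(\ell)=0$, and $L_z=0$.

Summing over $z$, we find that on polynomials in $x$ of degree at most three, $L$ is a linear combination of evaluations at points of $F_2$. The same holds for $F_2'$, by symmetry if $t=3$ and directly if $t=2$.

By (5), $F_2\cup F_2'$ has at most seven points. Evaluations at seven points of a circle are linearly independent on cubics, because three chords cover any six of them and miss the seventh. The two combinations therefore coincide and involve only $p_{v_2}$. Hence $L(\|x-p_{v_2}\|^2)=0$, and $v_2$ is fixed. □

The graphs of Examples 4 and 5 in [4] both satisfy the hypothesis of Theorem 3 with $k=2$. We can now prove the relationships suggested there.

**Corollary 2**

(a) *For every $m\ge2$, there is a network with $m$ sensors, three anchors and $\lceil7m/3\rceil$ edges on which Nie's sparse-SOS relaxation is generically exact, while at some generic placement an SDP solution misplaces every sensor.*

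(b) *There is a network on which SDP is generically exact, while no order of the sparse-SOS hierarchy generically localizes any sensor.*

*Consequently, both $\mathcal P^2\subseteq\mathcal P_{\rm esdp}$ and $\mathcal P_{\rm mom}\subseteq\mathcal P_{\rm sdp}$ can be strict, and neither of $\mathcal P^2$ and $\mathcal P_{\rm sdp}$ always contains the other.*

*Proof* (a) Attach $\lceil m/3\rceil$ ears of lengths two or three, with $m$ sensors in total, to three anchors. Theorem 3 gives generic exactness. No sensor belongs to $\mathrm{cl}_3(G)$, and the sensors induce disjoint paths. The statement about SDP follows from Theorem 1 and Sect. 3.1.

(b) Take nine mutually adjacent sensors and three anchors. Join each sensor to one anchor, using each anchor three times. No sensor belongs to $\mathrm{cl}_2(G)$, so Theorem 2(b) applies.

An SDP solution gives a realization in some $\mathbb R^s\supseteq\mathbb R^2$, by factoring $U-X^TX$. Since the sensors form a clique, they lie at $g(p_i)$ for an isometric embedding $g:\mathbb R^2\to\mathbb R^s$. For each anchor $a$, the function $z\mapsto\|g(z)-p_a\|^2-\|z-p_a\|^2$ is affine and vanishes at three noncollinear points, so it is zero. Every sensor thus has its true distance to all three anchors, which forces its true position. □

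### 5.2 The number of distances required

Fix $k\ge2$ and put $h=\lfloor\log_2k\rfloor+2$, so that $2k<2^h\le4k$. Let $B_0$ be the set of anchors. Obtain $B_j$ from $B_{j-1}$ by adding all sensors with at least two neighbors in $B_{j-1}$. The *level* of a vertex of $B_h$ is the least $j$ for which it lies in $B_j$. For each sensor of $B_h$, select two neighbors of lower level as its *parents*.

**Proposition 1** *Suppose that every edge of $G[B_h]$ joins a sensor to one of its parents, and that every sensor outside $B_h$ has at most two neighbors in $B_h$. Then, at some generic placement, a solution of order $k$ misplaces every sensor.*

*Proof* List $B_h$ as $u_1,\dots,u_s$ by nondecreasing level. Put $r_{u_n}=\lambda^{s+1-n}$, and $r_w=1$ for $w\notin B_h$. All limits below are for $\lambda\to0^+$.

Let $\theta_j=\pi/2^j$. Put $\varphi_v=\theta_1+\dots+\theta_j$ on level $j$, and $\varphi_v=0$ on level $0$. Outside $B_h$, choose angles satisfying (4) and $\sin(\varphi_w-\theta_1-\dots-\theta_h)\ne0$. Take generic placements with
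$$p_v=r_v\bigl(e^{\mathrm i\varphi_v}+o(1)\bigr).$$

Let $v$ be either a sensor of level $j$ with parents $a,b$, or a sensor outside $B_h$ with two neighbors $a,b\in B_h$. Let $a$ be the later of the two in the list. Its level is $j-1$ in the first case and $h$ in the second. So $\theta=\varphi_v-\varphi_a$ has nonzero sine, and $\theta=\theta_j$ in the first case.

Suppose that $\|x_a\|\sim r_a$ and $\|x_b\|\sim r_b$. Since $r_b=o(r_a)$ and $r_a=o(r_v)$, we have $\|x_a-x_b\|\sim r_a$ and $d_{vb}\sim r_v$. Therefore
$$\frac{d_{vb}^2-d_{va}^2+\|x_a-x_b\|^2}{2d_{vb}\|x_a-x_b\|}$$
has the same limit as for $(x_a,x_b)=(p_a,p_b)$, namely $\cos\theta\in(-1,1)$. By the law of cosines, the circles of radii $d_{va},d_{vb}$ about $x_a,x_b$ meet in two points
$$x_v=r_v\bigl(e^{\mathrm i(\arg x_a\pm\theta)}+o(1)\bigr).$$

Define $\mu_v$ recursively by drawing $x_a$ from $\mu_a$, $x_b$ from $\mu_b$ and a uniform sign, all independently. These measures have finite support, and the joint laws are links for $va$ and $vb$. On level $j$,
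$$\int e^{\mathrm il\arg x}\,d\mu_v\longrightarrow\prod_{n=1}^j\cos\frac{l\pi}{2^n}. \tag{6}$$
For $j=h$, the product is zero whenever $1\le l<2^h$, and in particular for $1\le l\le2k$.

If $w\notin B_h$ has two neighbors $a,b\in B_h$, it follows that the conditional law of $x_w$ given $x_b$ is $o(1)$-round. If $w$ has one neighbor $b\in B_h$, draw $x_b$ from $\mu_b$ and then $x_w$ uniformly from the circle of radius $d_{wb}$ about $x_b$. If $w$ has none, use the uniform measure on the unit circle.

In all three cases $\mu_w$ is a finite mixture of $o(1)$-round measures. Lemma 4 supplies the remaining links for small $\lambda$. Each sensor $v$ is assigned a position of norm $o(r_v)$, by roundness or by (6) with $l=1$, and so is misplaced. □

**Theorem 4** *Among networks with $m$ sensors and any number of anchors, the least number of edges for which ESDP is generically exact is $3m$. For order $k\ge2$, the corresponding number $E_k(m)$ satisfies*
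$$2m+\frac m{12k}\ \le\ E_k(m)\ \le\ 2m+\Bigl\lceil\frac m{t_k}\Bigr\rceil .$$
*In particular, $E_2(m)\le\lceil7m/3\rceil$.*

*Proof* The first statement follows from Corollary 1. For the upper bound, apply Theorem 3 to $\lceil m/t_k\rceil$ ears.

We prove the lower bound by induction on $m$, the case $m=0$ being trivial. If order $k$ is generically exact on $G$, the hypothesis of Proposition 1 fails. There are two possibilities:

- Some edge of $G[B_h]$ is not a parent edge. Let $T$ consist of the sensors among its ends and their ancestors.
- Some $w\notin B_h$ has three neighbors in $B_h$. Let $T$ consist of $w$ and the sensors among these three neighbors and their ancestors.

A vertex of $B_h$ and its ancestors include at most $2^h-1$ sensors, so $1\le|T|\le12k$. At least $2|T|+1$ edges have both ends in $T\cup B_0$.

Turn the sensors of $T$ into anchors, which removes these edges. Order $k$ remains generically exact, because a solution for the new network yields one for $G$ by substituting $p_i$ for $x_i$, $i\in T$. By induction,
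$$|\mathcal A|\ge2|T|+1+\Bigl(2+\frac1{12k}\Bigr)(m-|T|)\ge\Bigl(2+\frac1{12k}\Bigr)m.\qquad\square$$

*Remark 1* A single ear of length $m$ attached to anchors satisfies the hypothesis of Proposition 1 when $m\ge2h+2$. Together with Theorem 3, this places its least generically exact order between $2^{(m-5)/2}$ and $2^{(m+2)/2}$. So $k_0(m)$ in Theorem 2 must grow at least exponentially.

## 6 The converse of the trace test

If $\mathrm{Tr}_i(L)=0$ at a relative interior point of $\mathcal S^2$, then all solutions assign the same position to $i$ [4, Theorem 3]. For noiseless ESDP the converse also holds [11]. For sparse-SOS it fails at every order.

**Theorem 5** *There is a network with four sensors, and a nongeneric placement of it, such that for every $k\ge2$ all solutions in $\mathcal S^k$ position sensor 1 correctly, but $\mathrm{Tr}_1>0$ throughout the relative interior of $\mathcal S^k$.*

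*Proof* Take the four anchors $(\pm1,\pm2)$ and the sensors
$$p_1=(0,0),\qquad p_2=(-1,0),\qquad p_3=(1,0),\qquad p_4=(0,3).$$
The edges between sensors are $12,13,24,34$. Join sensor 2 to the anchors $(1,\pm2)$, sensor 3 to $(-1,\pm2)$, and sensor 4 to $(\pm1,2)$. The mirror images of these sensors in the lines through their anchors are
$$p_2'=(3,0),\qquad p_3'=(-3,0),\qquad p_4'=(0,1).$$

Let $L\in\mathcal S^k$. Applying Lemma 5(b) to both anchors of a sensor $j\in\{2,3,4\}$ shows that $j$ is represented by a measure on $\{p_j,p_j'\}$. Let $b_j(x_j)$ be affine, with value $0$ at $p_j$ and $1$ at $p_j'$. By Lemma 5(a), we may substitute $x_j=p_j+b_j(p_j'-p_j)$ and $b_j^2=b_j$ inside $L$.

These substitutions turn $q_{24}$ into $8(b_2-b_4)$ and $q_{34}$ into $8(b_3-b_4)$. Hence $L(b_2)=L(b_3)=:\tau$. With $x_1=(\xi,\eta)$ and $b=b_2$, they turn $q_{12}$ into
$$Q=\xi^2+\eta^2+2\xi+8b(1-\xi).$$
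Direct expansion for $b=0$ and for $b=1$ gives
$$\begin{aligned}
&2(\xi^3-4\xi)+Q\,(\eta^2-2\xi+4+8b)\\
&\quad=[\eta(\xi-3b)]^2+[\eta^2-b(\xi-2)]^2+4[(1-b)\eta]^2+7[b\eta]^2+23[b(\xi-2)]^2 .
\end{aligned}$$
As polynomials, the two sides therefore differ by a multiple of $b^2-b$ of degree at most four. Applying $L$ yields $L(\xi^3-4\xi)\ge0$.

The edge $13$ gives the same identity with $-\xi$ and $b_3$ in place of $\xi$ and $b_2$. So $L(\xi^3-4\xi)=0$, and all bracketed polynomials in both identities are null. In particular, $\eta$ is null and $L(b_2\xi)=2\tau$. The equation $L(Q)=0$ and its mirror image now read
$$L(\xi^2+2\xi)=8\tau=L(\xi^2-2\xi).$$
Hence $L(x_1)=(0,0)=p_1$ and $\mathrm{Tr}_1(L)=8\tau$.

To obtain a solution with $\tau=\frac12$, give equal mass to the following pairs:

- on edge $12$, to $((2,0),p_2')$ and $((-2,0),p_2)$;
- on edge $13$, to $((2,0),p_3)$ and $((-2,0),p_3')$;
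- on edge $j4$, for $j=2,3$, to $(p_j,p_4)$ and $(p_j',p_4')$.

All distances are correct and the marginals agree, so this defines an element of $\mathcal S^k$. The linear function $\tau$ is nonnegative and not identically zero on $\mathcal S^k$. It is therefore positive on the relative interior. □

## 7 Conclusion and further remarks

For noiseless planar networks, the sensors recovered at every generic placement are governed by trilateration for ESDP and by bilateration for the sparse-SOS hierarchy. Nie's relaxation already lowers the number of distances required from $3m$ to at most $\lceil7m/3\rceil$. For large networks, higher orders bring the ratio arbitrarily close to two distances per sensor, but no fixed order attains it.

Several questions remain. We have no exact description of the networks on which order 2 is generically exact, and we do not know whether the constant $7/3$ is optimal. For large $k$, Theorem 4 leaves the excess over two distances per sensor between the orders $1/k$ and $1/\log k$. Our failure results produce open sets of bad placements, and do not estimate the probability of failure in any random model. Finally, we do not know whether the converse of the trace test holds at generic placements.
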